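# Sparse Prediction up to Cumulative Coherence One

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how large the cumulative coherence $\mu_1$ of an $m\times n$ matrix may be if the optimal prediction risk for $s$-sparse signals is to be reached in polynomial time. The answer is one, with the endpoint included. First, under the single condition $\mu_1(\lceil(2+\varepsilon)s\rceil)\le1$, we prove stable recovery in the prediction norm with a constant depending only on $\varepsilon$. Then, for Gaussian noise, we construct a polynomial-time $3s$-sparse estimator that satisfies an oracle inequality at the rate $\sigma^2s\log(en/s)$. The condition allows arbitrarily small restricted eigenvalues, and the Lasso and the Dantzig selector can have loss of order $\sigma^2n$ under it. Last, we show that the task becomes NP-hard when the bound one is replaced by any larger constant.

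## 1 Introduction

A central task of compressed sensing and high-dimensional statistics is to estimate a sparse vector $x\in\mathbb R^n$ from
$$b=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. Two standard methods are the Lasso [24],
$$\min_y\ \lambda\|y\|_1+\tfrac12\|Ay-b\|_2^2,\tag{1.2}$$
and the Dantzig selector [10],
$$\min_y\ \|y\|_1\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\le\lambda.\tag{1.3}$$

We study the prediction loss $\|A\hat x-Ax\|_2^2$. If $x$ is $s$-sparse and $z\sim\mathcal N(0,\sigma^2I)$, exhaustive search has risk $O(\sigma^2s\log(en/s))$ for every matrix [7], and this rate cannot be improved in general [23].

The usual guarantees for efficient methods depend on the conditioning of $A$. The bounds for (1.2) and (1.3) are divided by a restricted eigenvalue [5, 6]. The algorithm of Axiotis and Sviridenko [3] instead multiplies the sparsity by a restricted condition number. Lin, Mirrokni and Woodruff [21] recently showed that this dependence is essentially necessary under a small-set expansion hypothesis. See [11, 26] for other lower bounds.

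A common way to certify good conditioning is the following quantity of Tropp [25].

**Definition 1.1.** Let $A$ have unit columns $A_1,\dots,A_n$. Its cumulative coherence of order $k$ is
$$\mu_1(k)=\max_i\ \max_{S\not\ni i,\ |S|\le k}\ \sum_{j\in S}|\langle A_i,A_j\rangle|.$$

Tropp proved exact recovery under $\mu_1(s-1)+\mu_1(s)<1$. Li and Chen [20] treated noisy data, under $\mu_1(s-1)+\mu_1(2s-1)<1$ for the Dantzig selector and under $\mu_1(s-1)+\mu_1(4s-1)<1/\sqrt3$ for the Lasso. Their comparison of the two prediction losses contains the factor $(1-\mu_1(s-1))^{-1}$, and their oracle inequality contains $(1-\mu_1(s-1)-\mu_1(2s-1))^{-2}$. They also deduced the restricted eigenvalue condition from a bound on $\mu_1$.

These bounds all need a margin between $\mu_1$ and one. For estimating $x$ a margin is unavoidable, since two columns may almost coincide. For prediction, exhaustive search needs none. This suggests a question which we have not found in the literature.

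*Does efficient prediction need a margin in the cumulative coherence, and at which value of $\mu_1$ does it stop being possible?*

The closest results without eigenvalue conditions use global structure. Kelner, Koehler, Meka and Rohatgi treat Gaussian designs whose dependency graph has low treewidth [17], and designs that a rescaling makes suitable for the Lasso [18]. If the Gram matrix has nonpositive off-diagonal entries, then $\ell_0$-penalized least squares reduces to submodular minimization [2, 8, 14]. Gremban's doubling [12], which is used for Gaussian graphical models in [16], brings diagonally dominant matrices into this form. However, a diagonally dominant Gram matrix with unit diagonal has norm at most $2$, which forces $n\le2m$.

Our only assumption is local. For fixed $0<\varepsilon\le1$ and $1\le s\le n$, it reads
$$\mu_1(k)\le1,\qquad k=\lceil(2+\varepsilon)s\rceil.\tag{1.4}$$
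It permits repeated columns, and it permits $n$ to be exponential in $m/s^2$. The results are as follows.

First, we split the Gram matrix into a diagonally dominant part and a remainder that is controlled by it on sparse vectors (Lemma 2.1). A truncation inequality (Lemma 2.2) then takes the place of the restricted eigenvalue condition. With these tools we prove stable recovery by a sequence of weighted Lasso problems and one submodular minimization (Theorem 2.3).

Then, in Section 3, we prove the main result (Theorem 3.1). Under (1.4) there is a polynomial-time $3s$-sparse estimator which satisfies an oracle inequality for every mean vector. In particular, for all $s$-sparse $x$,
$$\mathbb E\|A\hat x-Ax\|_2^2\le C_\varepsilon\,\sigma^2s\log(en/s).$$
In Section 4 we show that no tuning of the Lasso or the Dantzig selector achieves this.

Last, in Section 5, we show that the constant one in (1.4) cannot be increased unless $\mathrm{NP}\subset\mathrm{BPP}$, even if the bound is imposed at every order (Theorem 5.1).

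We write $G=A^*A$, $a_+=\max(a,0)$, and $u_S$ for $u$ with its entries outside $S$ set to zero. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\varepsilon$. The positive integers $K,K_0,K_1,K_2$ also depend only on $\varepsilon$. Polynomial time refers to the bit length of rational input, with $\varepsilon$ fixed. Gaussian observations are rounded before they are read.

## 2 Stable Recovery

We assume (1.4) in this section and the next. Subsection 2.1 derives two properties of cumulative coherence, and Subsection 2.2 applies them to bounded noise.

### 2.1 Properties of Cumulative Coherence

Let $t_i$ be the $k$-th largest of the numbers $|G_{ij}|$, $j\ne i$, with $t_i=0$ if $k\ge n$. Then (1.4) says that
$$kt_i+\sum_{j\ne i}(|G_{ij}|-t_i)_+\le1.\tag{2.1}$$
Write $G=L+F$, where $F_{ii}=0$ and
$$F_{ij}=\operatorname{sgn}(G_{ij})\min\{|G_{ij}|,\ \max(t_i,t_j)\}\qquad(i\ne j).$$
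Put $d_i=1-\sum_{j\ne i}|L_{ij}|$, $D=\operatorname{diag}(d_i)$ and $U_{ij}=(|F_{ij}|-t_i)_+$. For $j\ne i$ we have $(|G_{ij}|-t_i)_+=|L_{ij}|+U_{ij}$, so (2.1) becomes
$$kt_i+\sum_jU_{ij}\le d_i.\tag{2.2}$$
Thus $0\le d_i\le1$. The matrix $L-D$ is symmetric and diagonally dominant, so the seminorms $\|u\|_L=\langle u,Lu\rangle^{1/2}$ and $\|u\|_D=\langle u,Du\rangle^{1/2}$ satisfy $\|u\|_D\le\|u\|_L$.

Let $w_i$ be the least integer power of two with $w_i\ge\sqrt{d_i}$, and let $w_i=0$ if $d_i=0$. Then $\sqrt{d_i}\le w_i\le\min(1,2\sqrt{d_i})$. Define
$$N(u)=\frac1{\sqrt s}\sum_iw_i|u_i|,\qquad[u]=\|u\|_D+N(u),\qquad\mathcal F(u,v)=\sum_{i,j}|F_{ij}||u_i||v_j|.$$
By the Cauchy–Schwarz inequality,
$$N(u)\le2\sqrt{\|u\|_0/s}\,\|u\|_D,\qquad[u]\le3\sqrt{1+\|u\|_0/s}\,\|u\|_D.\tag{2.3}$$

The first property is a restricted isometry property relative to $L$, which may be singular.

**Lemma 2.1.** *If $\|u\|_0\le p$ and $0<p\le k$, then $\mathcal F(u,u)\le\sqrt{p/k}\,\|u\|_D^2$. Moreover, $|F_{ij}|\le\sqrt{d_id_j}$, and $\mathcal F(u,v)\le[u][v]$ for all $u,v\in\mathbb R^n$.*

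*Proof.* Put $\beta=\sqrt{p/k}\le1$. Consider a pair $i\ne j$, labelled so that $t_i\le t_j$. Then $|F_{ij}|\le t_i+U_{ij}\le t_j$, and hence
$$2|F_{ij}u_iu_j|\le t_i(u_i^2+u_j^2)+U_{ij}\Big(\beta u_i^2+\frac{u_j^2}\beta\Big)\le\Big(\frac{t_i}\beta+\beta U_{ij}\Big)u_i^2+\frac{t_j}\beta u_j^2.$$
Sum over the unordered pairs in the support of $u$. Since $p/\beta=\beta k$, (2.2) gives
$$\mathcal F(u,u)\le\beta\sum_i\Big(kt_i+\sum_jU_{ij}\Big)u_i^2\le\beta\|u\|_D^2.$$

Now let $u,v$ be $s$-sparse. We may assume that their entries are nonnegative. Since $2s\le k$, polarization gives
$$4\mathcal F(u,v)\le\mathcal F(u+v,u+v)+\mathcal F(u-v,u-v)\le2\|u\|_D^2+2\|v\|_D^2.$$
Replacing $(u,v)$ by $(au,v/a)$ and optimizing over $a>0$ yields $\mathcal F(u,v)\le\|u\|_D\|v\|_D$. For coordinate vectors this is the bound on $|F_{ij}|$.

Finally, sort the coordinates of an arbitrary $u$ by decreasing $\sqrt{d_i}|u_i|$, and cut $u$ into blocks of size $s$. Each block after the first has $D$-seminorm at most the value of $N$ on the preceding block. So the $D$-seminorms of the blocks sum to at most $[u]$. Do the same for $v$ and sum over pairs of blocks. ∎

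The second property controls the part of a vector that lies above a suitable level. As in Stampacchia's method for elliptic equations, we test against the truncated vector.

**Lemma 2.2.** *Let $\delta>0$, $\rho\ge0$ and $h\in\mathbb R^n$ satisfy $\sum_i\min(w_i,\delta)|h_i|\le\sqrt s\,\rho$. Put*
$$\ell=(2+\varepsilon/2)s,\qquad\theta=\frac{\sqrt s\,\rho}{\delta\ell},\qquad v_i=\operatorname{sgn}(h_i)(|h_i|-\theta)_+.$$
*Then $\|v\|_D\le K_0(\rho+\|Ah\|_2)$.*

*Proof.* By continuity we may assume $\rho>0$. Let $J=\{i:w_i<\delta\}$ and $\bar h=h-v$, so that $|\bar h_i|=\min(|h_i|,\theta)$. The hypothesis gives $N(h_J)\le\rho$ and $\|h_{J^c}\|_1\le\ell\theta$. Consequently,
$$\|v_{J^c}\|_0\le\ell,\qquad\|\bar h_J\|_D^2\le\delta\theta\sqrt s\,N(h_J)\le\rho^2.$$
Together with (2.3), these imply
$$[v]\le5\|v\|_D+\rho,\qquad[\bar h_J]\le2\rho.\tag{2.4}$$

First, we bound $\|Av\|_2$ from above. For $j\ne i$ write $|G_{ij}|=(|G_{ij}|-t_i)_++\min(|G_{ij}|,t_i)$. The minimum is at most $t_i$ and at most $|F_{ij}|$. By (2.1) and $\ell\le k$,
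$$\sum_{j\ne i}|G_{ij}\bar h_j|\le\theta\sum_{j\ne i}(|G_{ij}|-t_i)_++t_i\ell\theta+\sum_{j\in J}|F_{ij}\bar h_j|\le\theta+\sum_{j\in J}|F_{ij}\bar h_j|.$$
Since $v_i\bar h_i=\theta|v_i|$, it follows that $\langle v,G\bar h\rangle\ge-\mathcal F(v,\bar h_J)\ge-2\rho[v]$. The identity $\|Av\|_2^2=\langle Av,Ah\rangle-\langle v,G\bar h\rangle$ now gives
$$\|Av\|_2^2\le\|Ah\|_2^2+4\rho[v].\tag{2.5}$$

Next, we bound it from below. Let $v''$ be the restriction of $v$ to those $j\in J$ with $w_j|v_j|\le4\rho/(\varepsilon\sqrt s)$, and let $v'=v-v''$. Then $\|v''\|_D^2\le4\rho^2/\varepsilon$, so $[v'']\lesssim\rho$. At most $\varepsilon s/4$ other indices lie in $J$, so $\|v'\|_0\le p:=(2+3\varepsilon/4)s$. Since $1-\sqrt{p/k}\ge\varepsilon/24$, Lemma 2.1 gives
$$\|Av\|_2^2\ge\|v\|_D^2-\mathcal F(v',v')-2\mathcal F(v,v'')\ge\frac\varepsilon{24}\|v\|_D^2-2[v][v''].$$
Combining this with (2.4) and (2.5), we obtain $\|v\|_D^2\lesssim\|Ah\|_2^2+\rho\|v\|_D+\rho^2$. This proves the lemma. ∎

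We record two further consequences of Lemma 2.1 and (2.3):
$$\|Au\|_2\le\|u\|_L+[u]\le4\sqrt{1+\|u\|_0/s}\,\|u\|_L\quad\text{for all }u,\tag{2.6}$$
$$\|u\|_L\le2\|Au\|_2\quad\text{for $s$-sparse }u.\tag{2.7}$$

### 2.2 Stable Recovery under Bounded Noise

**Theorem 2.3.** *Assume (1.4). There are a polynomial-time computable set $\Gamma$ and polynomial-time maps $\mathcal R_\gamma(b,\lambda)$, $\gamma\in\Gamma$, with $3s$-sparse values and the following property. For every $s$-sparse $x$ there is $\gamma\in\Gamma$ such that, for all $b$ and $\lambda>0$,*
$$\|b-Ax\|_2\le\lambda\sqrt s\quad\Longrightarrow\quad\|\mathcal R_\gamma(b,\lambda)-x\|_L\le K_1\lambda\sqrt s.\tag{2.8}$$
*In particular, given $b$ and $\eta>0$ with $\|b-Ax\|_2\le\eta$, one can find in polynomial time a $3s$-sparse $\hat x$ with $\|A\hat x-Ax\|_2\lesssim\eta$.*

The proof uses two known devices. The first is Gremban's doubling [12]. Let $L^\flat$ have unit diagonal and off-diagonal entries $-|L_{ij}|$. For $x\in\mathbb R^n$ and $X=(u,u')\in\mathbb R^{2n}$, put
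$$\iota x=(x,-x),\qquad\pi X=\frac{u-u'}2,\qquad M=\frac14\begin{pmatrix}L^\flat+L&L^\flat-L\\L^\flat-L&L^\flat+L\end{pmatrix}.$$
The off-diagonal entries of $M$ are nonpositive, and
$$\|X\|_M^2:=\langle X,MX\rangle=\|\pi X\|_L^2+\tfrac14\langle u+u',L^\flat(u+u')\rangle.$$
Since $L^\flat-D$ is also positive semidefinite,
$$\|X\|_M\ge\|\pi X\|_L,\qquad2\|X\|_M^2\ge\|u\|_D^2+\|u'\|_D^2,\qquad\langle X,M\iota x\rangle=\langle\pi X,Lx\rangle.\tag{2.9}$$

The second is the submodular reduction of [2, 8, 14], whose proof we include. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Lemma 2.4.** *For $\tau\ge0$, the function $Q_\tau(X)=\|X\|_M^2+\tau\|X\|_0$ satisfies*
$$Q_\tau(X\vee Y)+Q_\tau(X\wedge Y)\le Q_\tau(X)+Q_\tau(Y).$$
*If $W\in\mathbb R^{2n}$ and $Q_0(X)-\langle W,X\rangle$ is bounded below, then a minimizer of $Q_\tau(X)-\langle W,X\rangle$ can be found in polynomial time.*

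*Proof.* The inequality holds because $Q_\tau$ is a sum of functions of one coordinate and nonpositive multiples of products $X_iX_j$ with $i\ne j$.

For $P,P'\subset\{1,\dots,2n\}$, let $\phi(P,P')$ be the minimum of $Q_0(X)-\langle W,X\rangle$ subject to $X_i\le0$ for $i\notin P$ and $X_i\ge0$ for $i\in P'$. This is a convex quadratic program, so it is solvable in polynomial time [19]. If $X$ and $Y$ are feasible for two pairs of sets, then $X\vee Y$ is feasible for their union and $X\wedge Y$ for their intersection. Hence
$$\phi(P,P')+\tau(|P|+2n-|P'|)$$
is a submodular set function, and it can be minimized in polynomial time [13].

Every feasible $X$ has $\|X\|_0\le|P|+2n-|P'|$, with equality for $P=\{i:X_i>0\}$ and $P'=\{i:X_i\ge0\}$. So an optimal pair yields the required minimizer. ∎

*Proof of Theorem 2.3.* Let $\kappa$ be the reciprocal of $\lceil80K_0/\varepsilon\rceil$, and let $q=\kappa^{-2}$. Let $\Gamma$ consist of all sequences
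$$0=\gamma_0<\gamma_1\le\dots\le\gamma_q=1$$
with $\gamma_1,\dots,\gamma_q\in\{w_1,\dots,w_n,1\}$. Thus $|\Gamma|\le(n+1)^q$.

Let $S=\operatorname{supp}x$. List the positive weights $w_i$, $i\in S$, in nondecreasing order, and continue the list with ones. Take $\gamma_j$ to be its term of index $j(\lfloor\kappa^2s\rfloor+1)$. Then $\gamma\in\Gamma$ and
$$|\{i\in S:\gamma_{j-1}<w_i<\gamma_j\}|\le\kappa^2s\qquad(1\le j\le q).\tag{2.10}$$
We define $\mathcal R_\gamma$ for every $\gamma$, and analyse it for this one. Write $\eta=\lambda\sqrt s$.

**Step 1: weighted Lasso problems.** Put $T_j=\{i:w_i\le\gamma_j\}$ and $y^0=0$. For $j=1,\dots,q$, set $\delta=\kappa\gamma_j$, $\omega_i=\min(w_i,\delta)$ and $a=(y^{j-1})_{T_{j-1}}$, and compute
$$y^j\in\arg\min_y\ \lambda\sum_i\omega_i|y_i-a_i|+\tfrac12\|Ay-b\|_2^2.$$
We claim that
$$[y^q-x]\lesssim\eta.\tag{2.11}$$

Let $\Delta_j=N((y^j-x)_{T_j})$, so that $\Delta_0=0$. Fix $j\ge1$, and put $h=y^j-x$ and $\rho=s^{-1/2}\sum_i\omega_i|h_i|$. We have
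$$|y^j_i-a_i|-|x_i-a_i|\ge\begin{cases}|h_i|-2|x_i-a_i|,&i\in T_{j-1},\\-|h_i|,&i\in S\setminus T_{j-1},\\|h_i|,&\text{otherwise},\end{cases}$$
and
$$\frac{\|Ay^j-b\|_2^2}{2\eta}\ge\|Ay^j-b\|_2-\frac\eta2\ge\|Ah\|_2-\frac{3\eta}2.$$
Comparing the objective at $y^j$ and at $x$, and dividing by $\eta$, we obtain
$$\rho+\|Ah\|_2\le2\eta+2\Delta_{j-1}+\frac2{\sqrt s}\sum_{i\in S\setminus T_{j-1}}\omega_i|h_i|.\tag{2.12}$$

Take $\ell,\theta,v$ as in Lemma 2.2. Then $\omega_i|h_i|\le\delta\theta+\omega_i|v_i|$. The indices counted in (2.10) contribute at most $2\kappa\sqrt s\|v\|_D$ to $\sum\omega_i|v_i|$, by the Cauchy–Schwarz inequality. The other indices of $S\setminus T_{j-1}$ have $\omega_i\le\kappa w_i$, so they contribute at most the same amount. Therefore the last term of (2.12) is at most
$$\frac{2s}\ell\rho+8\kappa\|v\|_D\le\Big(1-\frac\varepsilon5+\frac\varepsilon{10}\Big)(\rho+\|Ah\|_2).$$
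It follows that $\rho+\|Ah\|_2\le20(\eta+\Delta_{j-1})/\varepsilon$.

On $T_j$ we have $\omega_i\ge\kappa w_i$, so $\Delta_j\le\rho/\kappa$. Since $q$ depends only on $\varepsilon$, induction gives $\Delta_j+\rho+\|Ah\|_2\lesssim\eta$ at every stage.

At the last stage $T_q$ contains all indices and $\delta=\kappa$. Thus $N(h)\lesssim\eta$, and Lemma 2.2 gives $\|v\|_D\lesssim\eta$. Since $d_i\le w_i$,
$$\|h-v\|_D^2\le\theta\sqrt s\,N(h)=\frac{s\rho}{\kappa\ell}N(h)\lesssim\eta^2.$$
This proves (2.11).

**Step 2: a sparse solution.** Write $y=y^q$. For a value $\tau$ specified below, compute
$$X\in\arg\min_{X'}\ \|X'-\iota y\|_M^2-2\langle A\pi X',b-Ay\rangle+\tau\|X'\|_0.$$
The quadratic part is bounded below by (2.6) and (2.9), so Lemma 2.4 applies. Put $H=X-\iota x$. Comparing $X$ with $\iota x$, and using (2.9) and $G=L+F$, we get
$$\|H\|_M^2+\tau\|X\|_0\le2\tau s-2\langle\pi H,F(y-x)\rangle+2\langle A\pi H,b-Ax\rangle.$$
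Note that $\|\pi H\|_0\le\|X\|_0+s$. By Lemma 2.1, (2.3), (2.6) and (2.11), there is a constant $K$, independent of $\tau$, such that the last two terms total at most
$$2K\lambda\|H\|_M\sqrt{2s+\|X\|_0}\le\tfrac12\|H\|_M^2+2K^2\lambda^2(2s+\|X\|_0).$$
Choose $\tau=10K^2\lambda^2$. Then
$$\tfrac12\|H\|_M^2+8K^2\lambda^2\|X\|_0\le24K^2\lambda^2s.$$
Hence $\|\pi X\|_0\le3s$ and $\|\pi X-x\|_L\le7K\eta$. Define $\mathcal R_\gamma(b,\lambda)$ to be $\pi X$ if this vector is $3s$-sparse, and zero otherwise. This proves (2.8). The map solves $q$ convex quadratic programs and uses Lemma 2.4 once, so it runs in polynomial time.

For the last assertion, choose $\lambda$ with $\eta\le\lambda\sqrt s\le2\eta$ and return the vector $\mathcal R_\gamma(b,\lambda)$ with the smallest residual. By (2.6) and (2.8), that residual is $\lesssim\eta$. ∎

## 3 Oracle Inequality for the Prediction Loss

We now consider the model
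$$b=f+z,\qquad z\sim\mathcal N(0,\sigma^2I_m),\tag{3.1}$$
where $\sigma>0$ is known and $f\in\mathbb R^m$ is arbitrary. A direct use of Theorem 2.3 would give a noise term $\sigma^2m$. The next theorem gives the optimal one.

**Theorem 3.1.** *Assume (1.4). There is a polynomial-time estimator $\hat x=\hat x(A,b,s,\sigma)$ with $\|\hat x\|_0\le3s$ such that, for every $f\in\mathbb R^m$,*
$$\mathbb E\|A\hat x-f\|_2^2\le C_\varepsilon\min_{1\le r\le s}\ \min_{\|x\|_0\le r}\Big\{\|Ax-f\|_2^2+\sigma^2r\log\frac{en}r\Big\}.$$
*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

We measure the noise in a seminorm that can be approximated efficiently. Define
$$\nu(H)=1+\|H\|_M^2+\frac{\|H\|_0}s,\qquad\mathcal A=\Big\{\frac{A\pi H}{\nu(H)}:H\in\mathbb R^{2n}\Big\},\qquad\|z\|_*=\sup_{a\in\mathcal A}\langle a,z\rangle.$$
By (2.6), every $a\in\mathcal A$ has $\|a\|_2\le2$, so $\|z\|_*\le2\|z\|_2$. If $u$ is $4s$-sparse and $R>\|u\|_L$, then $\nu(\iota u/R)\le10$. Therefore
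$$|\langle Au,z\rangle|\le10\|u\|_L\|z\|_*,\qquad\|Au\|_2\le20\|u\|_L\qquad\text{if }\|u\|_0\le4s.\tag{3.2}$$

The proof of Theorem 3.1 rests on two lemmas. The first bounds the seminorm of Gaussian noise. A union bound alone does not suffice, because $H$ may be dense, and then $\|A\pi H\|_2$ can be much larger than $\|H\|_M$. We first replace $G$ by $L$, using the comparison principle for Gaussian vectors in the directionally convex order [22].

**Lemma 3.2.** *If $z\sim\mathcal N(0,\sigma^2I_m)$, then $\mathbb E\|z\|_*^2\le6\sigma^2s\log(en/s)$.*

*Proof.* We may take $\sigma=1$. Put $\tau=16\log(en/s)$ and
$$\Psi(W)=\sup_H\{\langle W,H\rangle-Q_\tau(H)\}\ge0.$$
Let $\xi\in\mathbb R^n$ and $\xi_0\in\mathbb R$ be standard Gaussian, independent of each other and of $z$. With $\sqrt d=(\sqrt{d_i})_i$, set
$$W=\iota A^*z,\qquad W'=\iota L^{1/2}\xi+\xi_0(\sqrt d,\sqrt d).$$
Let $\Sigma$ and $\Sigma'$ be their covariance matrices. The entries of $\Sigma'-\Sigma$ have the form $\sqrt{d_id_j}\mp F_{ij}$, so they are nonnegative by Lemma 2.1.

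First, we show that $\mathbb E\Psi(W)\le\mathbb E\Psi(W')$. Restrict the supremum to $\|H\|_\infty\le R$, and call the resulting function $\Psi_R$. It is convex and Lipschitz. It is also supermodular, by Lemma 2.4 and the rearrangement inequality
$$\langle W_1,H_1\rangle+\langle W_2,H_2\rangle\le\langle W_1\vee W_2,H_1\vee H_2\rangle+\langle W_1\wedge W_2,H_1\wedge H_2\rangle.$$
So every second partial derivative of a mollification $\varphi$ of $\Psi_R$ is bounded and nonnegative. Gaussian integration by parts gives
$$\mathbb E\varphi(W')-\mathbb E\varphi(W)=\frac12\int_0^1\sum_{i,j}(\Sigma'-\Sigma)_{ij}\,\mathbb E\,\partial_i\partial_j\varphi\big(\sqrt t\,W'+\sqrt{1-t}\,W\big)\,dt\ge0.$$
Remove the mollification, and let $R\to\infty$ by monotone convergence.

Next, we estimate $\mathbb E\Psi(W')$. Let $P_T$ be the orthogonal projection onto the span of the columns of $L^{1/2}$ indexed by $T$. For $T=\operatorname{supp}\pi H$, (2.9) yields
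$$\langle W',H\rangle\le2\|H\|_M\|P_T\xi\|_2+|\xi_0|\sqrt{2\|H\|_0}\,\|H\|_M\le\|H\|_M^2+2\|P_T\xi\|_2^2+\xi_0^2\|H\|_0.$$
Since $|T|\le\|H\|_0\le2n$,
$$\Psi(W')\le2\max_T\Big(\|P_T\xi\|_2^2-\frac\tau4|T|\Big)+2n\Big(\xi_0^2-\frac\tau2\Big)_+.$$
We have $\mathbb E\exp(\|P_T\xi\|_2^2/4)\le2^{|T|/2}$. By Jensen's inequality, for every $a>0$,
$$\mathbb E\max_T\big(\|P_T\xi\|_2^2-a|T|\big)\le4\log\sum_T(\sqrt2e^{-a/4})^{|T|}\le6ne^{-a/4}.$$
In dimension one this reads $\mathbb E(\xi_0^2-a)_+\le6e^{-a/4}$. Hence $\mathbb E\Psi(W')\le12s/e+12s/e^2\le7s$.

Finally, put $\beta=(\tau s+\Psi(W))^{1/2}$. The definition of $\Psi$, applied to $\beta H$, gives
$$2\beta\langle A\pi H,z\rangle\le\beta^2\|H\|_M^2+\tau\|H\|_0+\Psi(W)\le\beta^2\nu(H).$$
Thus $\|z\|_*\le\beta/2$, and $\mathbb E\|z\|_*^2\le(\tau s+7s)/4$. ∎

The second lemma replaces the Euclidean norm of the noise in Theorem 2.3 by $\|\cdot\|_*$. Its averaging step is a noisy version of the greedy approximation argument of Jones [15].

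**Lemma 3.3.** *Given $b$ and $\sigma>0$, one can compute in polynomial time a list of $3s$-sparse vectors with the following property. For every $s$-sparse $x$, some member $y$ of the list satisfies*
$$\|Ay-Ax\|_2\lesssim\|b-Ax\|_*+\sigma.$$

*Proof.* For $u\in\mathbb R^m$ and $\beta>0$, we have $\|u\|_*>\beta$ exactly when $\min_H\{\beta\nu(H)-\langle A\pi H,u\rangle\}<0$. Lemma 2.4 decides this and supplies a witness. So bisection on $\beta$ finds, in polynomial time, an element $a(u)\in\mathcal A$ with
$$\langle a(u),u\rangle\ge\|u\|_*-\sigma.$$
Fix $x$, let $\gamma$ be as in Theorem 2.3, and put $\eta=\|b-Ax\|_*+\sigma$.

**Step 1: halving the error.** Suppose that we are given $R>0$ and a $3s$-sparse $y$ with $\|y-x\|_L\le R$. Starting from $g_0=0$, define
$$b_l=b-Ay-g_{l-1},\qquad a_l=10R\,a(b_l),\qquad g_l=\frac{a_1+\dots+a_l}l.$$
Let $g=A(x-y)$. By (3.2), $\langle a_l-g,b_l\rangle\ge-10R\sigma$ and $\|a_l-g\|_2\le40R$. Since $b_l=(g-g_{l-1})+(b-Ax)$,
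$$\langle a_l-g,g_{l-1}-g\rangle\le10R\sigma+\langle a_l-g,b-Ax\rangle\le20R\eta.$$
Take squared norms in $l(g_l-g)=(l-1)(g_{l-1}-g)+(a_l-g)$ and sum over $l$. This gives
$$\|g_l-g\|_2^2\le20R\eta+1600R^2/l.$$

Fix $l$ and $K_2\ge80$, depending only on $\varepsilon$, so that the right side is at most $(R/(8K_1))^2$ whenever $R\ge K_2\eta$. Round $Ay+g_l$ to a vector $\tilde b$ on a dyadic grid depending only on $R$, $m$ and $\varepsilon$, with error at most $R/(8K_1)$. Choose a power of two $\lambda$ with $R/(4K_1)\le\lambda\sqrt s\le R/(2K_1)$, and set
$$y^+=\mathcal R_\gamma(\tilde b,\lambda).$$
If $R\ge K_2\eta$, then $\|\tilde b-Ax\|_2\le\lambda\sqrt s$, and (2.8) gives $\|y^+-x\|_L\le R/2$. For given $\gamma$, the computation of $y^+$ uses neither $x$ nor $\eta$.

**Step 2: iteration.** For each element of $\Gamma$, start from $y=0$ and $R=R_0:=4\|b\|_1+\sigma$. While $R\ge\sigma$, replace $(y,R)$ by $(y^+,R/2)$, but stop the run if $\|\tilde b\|_2>2R_0$. The list consists of all iterates of all runs. Each run has $O(1+\log(R_0/\sigma))$ steps. The rounding and the stopping rule bound the bit length of every $\tilde b$ that is used, so the total time is polynomial.

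By (3.2) and (2.7),
$$\|Ax\|_2^2=\langle Ax,b\rangle-\langle Ax,b-Ax\rangle\le\|Ax\|_2(\|b\|_2+20\eta).$$
Hence $\|x\|_L\le2\|Ax\|_2\le R_0/2+40\eta$. If $R_0<K_2\eta$, then $y=0$ already satisfies $\|y-x\|_L\le K_2\eta$.

Otherwise $\|x\|_L\le R_0$ and $\|Ax\|_2\le R_0/2$. In the run for $\gamma$, Step 1 then preserves $\|y-x\|_L\le R$ as long as $R\ge K_2\eta$. These steps have $R\ge\sigma$ and $\|\tilde b\|_2\le2R_0$, so the run does not stop before $R<K_2\eta$.

In both cases some iterate satisfies $\|y-x\|_L\le K_2\eta$, and (3.2) completes the proof. ∎

It remains to select a member of the list, which we do by penalized least squares as in [7].

*Proof of Theorem 3.1.* Round $b$ to a rational vector $b'$ with $\|b'-b\|_2\le\sigma$. Condition (1.4) also holds with any $r\le s$ in place of $s$. Apply Lemma 3.3 to $b'$ at each level $r=1,\dots,s$, and take the union of the lists. Put $\psi(p)=p\log(en/p)$, with $\psi(0)=0$. Let $\hat x$ minimize
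$$\|b'-Ay\|_2^2+32\sigma^2\psi(\|y\|_0)$$
over this union, up to an additive error $\sigma^2$.

Fix $r\le s$ and an $r$-sparse $x$. By Lemmas 3.2 and 3.3 at level $r$, and by $\|\cdot\|_*\le2\|\cdot\|_2$, the union contains a random $3r$-sparse vector $y$ with
$$\mathbb E\|Ay-f\|_2^2\lesssim\|Ax-f\|_2^2+\sigma^2\psi(r).\tag{3.3}$$

Let $\Pi_T$ be the orthogonal projection onto the span of $\{A_i:i\in T\}$, and put $Z=\max_T\{\|\Pi_Tz\|_2^2-8\sigma^2\psi(|T|)\}$. We have $\binom np\le e^{\psi(p)}$ and $\psi(p)\ge p$. As in Lemma 3.2,
$$\mathbb EZ\le4\sigma^2\log\sum_{p=0}^n\binom np2^{p/2}e^{-2\psi(p)}\le4\sigma^2\log\sum_{p\ge0}(\sqrt2/e)^p\le4\sigma^2.$$

Let $u=A(\hat x-y)$ and $T=\operatorname{supp}\hat x\cup\operatorname{supp}y$. The definition of $\hat x$ gives
$$\|A\hat x-f\|_2^2\le\|Ay-f\|_2^2+2\langle u,b'-f\rangle+32\sigma^2\big(\psi(\|y\|_0)-\psi(\|\hat x\|_0)\big)+\sigma^2.$$
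Moreover,
$$2\langle u,b'-f\rangle\le2\|u\|_2(\|\Pi_Tz\|_2+\sigma)\le\tfrac13\|u\|_2^2+32\sigma^2\psi(|T|)+4Z+12\sigma^2.$$
Now use $\psi(|T|)\le\psi(\|\hat x\|_0)+\psi(\|y\|_0)$, $\psi(\|y\|_0)\le3\psi(r)$ and $\|u\|_2^2\le2\|A\hat x-f\|_2^2+2\|Ay-f\|_2^2$. We obtain
$$\tfrac13\|A\hat x-f\|_2^2\le\tfrac53\|Ay-f\|_2^2+192\sigma^2\psi(r)+4Z+13\sigma^2.$$
Taking expectations and applying (3.3) proves the theorem. ∎

**Remark 3.4.** Since $\mu_1$ is subadditive, the condition $\mu_1(s-1)+\mu_1(2s-1)<1$ of [20] implies $\mu_1(3s-2)<1$. For $s\ge3$ it therefore implies (1.4) with $\varepsilon=1/3$.

If $f=Ax$ with $x$ being $s$-sparse, we may apply Theorem 3.1 to the entries of $x$ of modulus at least $\sigma$. By Gershgorin's theorem, $\|Au\|_2^2\le2\|u\|_2^2$ for $s$-sparse $u$. Hence
$$\mathbb E\|A\hat x-Ax\|_2^2\lesssim\log(en)\Big(\sigma^2+\sum_j\min\{\sigma^2,x_j^2\}\Big).$$
This is a prediction version of the oracle inequalities in [10, 20], with no factor depending on $\mu_1$.

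## 4 Relationship to the Restricted Eigenvalue Condition

The restricted eigenvalue of [6] is
$$\mathrm{RE}(s,\tau)=\min\Big\{\frac{\|Au\|_2}{\|u_S\|_2}:\ |S|\le s,\ u_S\ne0,\ \|u_{S^c}\|_1\le\tau\|u_S\|_1\Big\}.$$
Li and Chen [20] bound it from below when $\mu_1(s-1)+\tau\sqrt s\,\mu_1(s)<1$. We show that (1.4) gives no such bound, and that neither (1.2) nor (1.3) can serve as the estimator in Theorem 3.1. The use of nearly collinear pairs against the Lasso goes back to [9, 26].

Let $m_0\ge4$ be a power of four and $n_0=2m_0$. Let $B\in\mathbb R^{m_0\times n_0}$ be the Dirac–Hadamard matrix, whose columns are the standard basis and a normalized Hadamard basis. For $0<\alpha\le1/2$ and $c=\sqrt{1-\alpha^2}$, let $A$ have the $n=2n_0$ columns
$$A_j^\pm=(\alpha B_j,\ \pm ce_j)\in\mathbb R^{m_0}\times\mathbb R^{n_0}.$$

**Theorem 4.1.** *This matrix satisfies $\mu_1(k)<1$ for all $k<\sqrt n$, while $\mu_1(n-1)>1$ and $\mathrm{RE}(2,\tau)\le\sqrt2\alpha$.*

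*If $n$ is large and $\alpha$ is small enough in terms of $n$, there is a $2$-sparse $x$ with the following property. In the model (3.1) with $f=Ax$, with probability at least $0.99$, every solution $\hat x$ of (1.2) or (1.3), for every $\lambda\ge0$, satisfies*
$$\|A\hat x-Ax\|_2^2\ge\sigma^2n/32.$$

*Proof.* Off the diagonal, each row of $G$ has one entry of modulus $1-2\alpha^2$ and $2m_0$ entries of modulus $\alpha^2/\sqrt{m_0}$. Its other entries vanish. Also $\|A_1^++A_1^-\|_2=2\alpha$. These facts give the first assertions.

Let $x$ have the coefficient $\sigma\sqrt{n_0}/(2\alpha)$ on both $A_1^+$ and $A_1^-$. Then $Ax=(\sigma\sqrt{n_0}B_1,0)$. Write $b=(b',b'')$ in blocks. Its law does not depend on $\alpha$, and $b''$ is pure noise. So, for large $n$ and small $\alpha$, with probability at least $0.99$,
$$\|b''\|_2\ge\tfrac34\sigma\sqrt{n_0},\qquad\alpha\|b'\|_2\le\frac\sigma4,\qquad2\alpha\Big(\|b''\|_1+\frac{\|b'\|_2^2}\sigma\Big)\le\tfrac12\sigma\sqrt{n_0}.$$

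**Case I: $\lambda\le\sigma/4$.** Both estimators satisfy $\|A^*(b-A\hat x)\|_\infty\le\lambda$. Testing with $A_j^+-A_j^-$ shows that each entry in the second block of $b-A\hat x$ has modulus at most $\lambda/c\le\sigma/2$. Hence the second block of $A\hat x-Ax$ has norm at least $\sigma\sqrt{n_0}/4$.

**Case II: $\lambda>\sigma/4$.** Let $y$ have the coefficient $\pm b_j''/(2c)$ on $A_j^\pm$. Then $Ay=(0,b'')$, $\|y\|_1\le2\|b''\|_1$, and $y$ is feasible for (1.3). Comparison with $y$ gives $\|\hat x\|_1\le2\|b''\|_1+2\|b'\|_2^2/\sigma$ for both estimators. The first block of $A\hat x$ has norm at most $\alpha\|\hat x\|_1\le\sigma\sqrt{n_0}/2$. So $\|A\hat x-Ax\|_2\ge\sigma\sqrt{n_0}/2$. ∎

On the same instance, Theorem 3.1 gives risk $O(\sigma^2\log n)$.

## 5 Cumulative Coherence above One

**Theorem 5.1.** *Fix $\zeta>0$ and $C\ge1$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, there is no randomized polynomial-time estimator which, for all $A$ with $\mu_1(n-1)\le1+\zeta$, all $s$ and $\sigma$, and all $s$-sparse $x$, returns a $Cs$-sparse vector $\hat x$ with*
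$$\mathbb E\|A\hat x-Ax\|_2^2\le C\sigma^2(m+n)^C.$$

We use the following result of Bellare, Goldwasser, Lund and Russell [4]; see also [1, Proposition 6]. The passage from set covering to sparse regression follows [11].

**Lemma 5.2.** *For every constant $C'\ge1$, it is NP-hard, given $B\in\{0,1\}^{m_0\times n_0}$ and an integer $r$, to distinguish the following two cases.*

*(i) Some set of at most $r$ columns sums to the all-ones vector $\mathbf 1$.*

*(ii) Every set of at most $C'r$ columns has a common zero row.*

*Proof of Theorem 5.1.* Take an instance with $C'=2C$ and $r\le n_0$. Choose a rational $t>0$ of polynomial bit length with $8m_0n_0t^2\le\zeta$. Let $A$ have the $n=2n_0$ rational unit columns
$$A_j^\pm=\frac{\big(2tB_j,\ \pm(1-t^2\|B_j\|_2^2)e_j\big)}{1+t^2\|B_j\|_2^2}.\tag{5.1}$$
The inner product within a pair has modulus at most one. All other inner products of distinct columns have modulus at most $4t^2m_0$. Hence $\mu_1(n-1)\le1+\zeta$.

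Put $f=(\mathbf 1,0)$ and $s=2r$. The vector $A_j^++A_j^-$ is a positive multiple of $(B_j,0)$. So in case (i), $f=Ax$ for an $s$-sparse $x$. In case (ii), the first block of $Ay$ has a zero entry for every $Cs$-sparse $y$, and thus $\|Ay-f\|_2\ge1$.

Choose a rational $\sigma>0$ of polynomial bit length with $C\sigma^2(m+n)^C\le1/10$. Sample $z$ to the precision that the estimator reads, and run the estimator on $f+z$ within its time bound. Accept if the output is $Cs$-sparse and $\|A\hat x-f\|_2<1$. By Markov's inequality, case (i) is accepted with probability at least $9/10$, up to negligible sampling error. Case (ii) is never accepted. ∎

**Remark 5.3.** The construction (5.1) works for any real matrix $B$ when $t$ is small. Given an observation $Bx+z$, append $n_0$ independent noise coordinates. The result is an observation for $A$ with a signal of twice the sparsity, and the first block of any fit $A\hat x$ lies in the range of $B$. Thus, even if dense estimators are allowed, prediction under $\mu_1(n-1)\le1+\zeta$ is as hard as prediction for arbitrary matrices.

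## 6 Conclusions and Discussion

We have shown that $\mu_1(\lceil(2+\varepsilon)s\rceil)\le1$ suffices for stable recovery in the prediction norm (Theorem 2.3) and for an oracle inequality at the optimal rate (Theorem 3.1), both in polynomial time. No margin and no eigenvalue bound are needed, although the Lasso and the Dantzig selector can fail on this class (Theorem 4.1). Any fixed increase of the bound makes the task NP-hard for sparse estimators (Theorem 5.1). The threshold value of the cumulative coherence is therefore exactly one.

The constant $C_\varepsilon$ and the exponent of the running time are large, and both grow as $\varepsilon\to0$, so the estimator is not a practical procedure as it stands. We do not know whether the order $(2+\varepsilon)s$ can be lowered to $2s-1$ with an absolute constant, or whether the output can be made $s$-sparse.

## References

[1] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *J. Comput. System Sci.* 54 (1997).

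[2] A. Atamtürk and A. Gómez, Strong formulations for quadratic optimization with M-matrices and indicator variables, *Math. Program.* 170 (2018).

[3] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* 22 (2021).

[4] M. Bellare, S. Goldwasser, C. Lund and A. Russell, Efficient probabilistically checkable proofs and applications to approximation, *STOC* (1993).

[5] P. C. Bellec, G. Lecué and A. B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, *Ann. Statist.* 46 (2018).

[6] P. J. Bickel, Y. Ritov and A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.* 37 (2009).

[7] L. Birgé and P. Massart, Gaussian model selection, *J. Eur. Math. Soc.* 3 (2001).

[8] J. Bunton and P. Tabuada, Joint continuous and discrete model selection via submodularity, arXiv:2102.09029.

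[9] E. J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* 37 (2009).

[10] E. J. Candès and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, *Ann. Statist.* 35 (2007).

[11] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, *COLT* (2015), arXiv:1412.4832.

[12] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.

[13] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica* 1 (1981).

[14] S. Han, A. Gómez and J.-S. Pang, On polynomial-time solvability of combinatorial Markov random fields, preprint, 2022.

[15] L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, *Ann. Statist.* 20 (1992).

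[16] J. Kelner, F. Koehler, R. Meka and A. Moitra, Learning some popular Gaussian graphical models without condition number bounds, arXiv:1905.01282.

[17] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, On the power of preconditioning in sparse linear regression, arXiv:2106.09207.

[18] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, *COLT* (2024).

[19] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20 (1980).

[20] P. Li and W. Chen, Signal recovery under cumulative coherence, arXiv:1806.10790.

[21] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[22] A. Müller, Stochastic ordering of multivariate normal distributions, *Ann. Inst. Statist. Math.* 53 (2001).

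[23] G. Raskutti, M. J. Wainwright and B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Trans. Inform. Theory* 57 (2011).

[24] R. Tibshirani, Regression shrinkage and selection via the lasso, *J. Roy. Statist. Soc. Ser. B* 58 (1996).

[25] J. A. Tropp, Greed is good: algorithmic results for sparse approximation, *IEEE Trans. Inform. Theory* 50 (2004).

[26] Y. Zhang, M. J. Wainwright and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, arXiv:1503.03188.
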